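# On the Local Maxima of the ReLU Likelihood at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative Hessian of the log-likelihood is a standard estimator of the Fisher information matrix (FIM). If it is positive definite throughout a ball, a smooth likelihood has at most one maximum there. We show that a single ReLU destroys this conclusion. Consider a well-specified ReLU unit with $d$ Gaussian inputs, used for regression or classification at an arbitrary noise level. For every sufficiently large ratio of sample size to dimension, with probability tending to one, the estimator is uniformly positive definite around the true parameter, yet the likelihood has $e^{\Theta(d)}$ strict local maxima there. The main step shows that the kinks of the loss cannot pin every near-optimal point. It rests on a bound, summed over all length scales, for the second moment of the observed information.

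## 1 Introduction

Fisher information measures how sharply data determine a parameter. For a smooth model with log-likelihood $\ell$,

$$\mathcal I(\theta)=\mathbb E\big(\partial\ell\,\partial\ell^\top\big)=\mathbb E\big(-\partial^2\ell\big).$$

Averaging the two expressions over $N$ observations gives two estimators, $\hat{\mathcal I}_1$ and $\hat{\mathcal I}_2$. Soen and Sun [1] computed their variances for neural networks, bounded the probability that $\hat{\mathcal I}_2$ is positive semidefinite, and related it to the loss landscape. Their treatment of $\hat{\mathcal I}_2$ requires a twice differentiable activation, and they single out ReLU as an exception.

What is lost in this exception? For smooth models, enough data make the curvature concentrate around $\mathcal I$, and the landscape near the truth becomes simple [4, 5]. For ReLU, part of the curvature lies on kinks, where automatic differentiation does not see it. This part has mean zero but infinite variance. We determine its effect on the number of maxima.

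Our contributions are as follows.

- We isolate the part of the observed information that has infinite variance (Section 2).
- We prove that the likelihood has exponentially many local maxima with high probability, at every noise level and for arbitrarily large $N/d$ (Section 3).
- We prove that some near-optimal point is left free by the convex kinks in a positive fraction of all directions. No smallness or replica symmetry assumption is needed (Section 4).

Section 5 covers earlier work and Section 6 states the limitations. All proofs are in the appendix.

## 2 A ReLU Unit with Exponential Family Output

Write $z_+=\max(z,0)$. The model is

$$x\sim\mathcal N(0,I_d),\qquad p(y\mid x,\theta)=p_0(y)\exp\big(yh-F(h)\big),\qquad h=(\theta^\top x)_+ .$$

The output is either normal, with $F(h)=h^2/2$, or Bernoulli, with $F(h)=\log(1+e^h)$. We observe $N$ independent pairs generated by $\theta^*$. The signal strength $a=\|\theta^*\|>0$ is fixed and arbitrary, and small $a$ means strong noise. Throughout, $d\to\infty$ and $N/d\to\alpha$. "W.h.p." means with probability tending to one.

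Automatic differentiation returns

$$\hat{\mathcal I}_2(\theta)=\frac1N\sum_{i=1}^NF''(\theta^\top x_i)\,\mathbf 1\{\theta^\top x_i>0\}\,x_ix_i^\top .$$

A difference quotient of the score also sees the kinks.

**Proposition 1.** *For a unit vector $e\perp\theta^*$, let*

$$\hat{\mathcal I}^{\,\tau}=-\frac1{N\tau}\sum_{i=1}^N e^\top\big(\partial\ell_i(\theta^*+\tau e)-\partial\ell_i(\theta^*)\big).$$

*As $\tau\downarrow0$, we have $\mathbb E\hat{\mathcal I}^{\,\tau}\to e^\top\mathcal I(\theta^*)e$ and $\tau N\operatorname{Var}(\hat{\mathcal I}^{\,\tau})\to2F''(0)/(\pi a)$.*

It is convenient to rescale. Put $u=\sqrt d\,\theta/a$, let $X$ have rows $v_i=x_i/\sqrt d$, and write $z_i=v_i^\top u$ and $z_i^*=v_i^\top u^*$. Up to a constant, the negative log-likelihood is

$$\mathcal L(u)=\sum_i\big(g(z_i)+c_i(z_i)_+\big),\qquad c_i=a\big(F'(0)-y_i\big).$$

Here $g(z)=F(az_+)-F(0)-aF'(0)z_+$ is convex and has a Lipschitz derivative. We call sample $i$ *convex* if $c_i>0$ and *concave* if $c_i<0$. Set

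$$K(u)=\sum_ig(z_i)+\sum_{c_i>0}c_i(z_i)_+,\qquad \mathcal D=\{u:\|u-u^*\|\le r\sqrt d\}.$$

We fix a sufficiently small $r>0$, where the required smallness depends only on the output family and on $a$. Minima are taken over $\mathcal D$ unless stated otherwise.

**Lemma 2.** *There is $\alpha_0\ge1$ such that, for each $\alpha\ge\alpha_0$, the following hold w.h.p. with constants $C,\mu,\gamma>0$.*

1. *$\|X\|^2\le5\alpha$, $\sum_ic_i^2\le CN$ and $\max_ic_i^2\le C\log d$.*
2. *On $\mathcal D$, $K$ is $\mu$-strongly convex and $\hat{\mathcal I}_2\succeq\gamma I_d$.*
3. *$\mathcal L(u)\ge\mathcal L(u^*)+\gamma N$ for all $u\in\mathcal D$ with $\|u-u^*\|\ge r\sqrt d/2$.*

From now on, $\alpha\ge\alpha_0$ is fixed.

## 3 The Number of Local Maxima

### 3.1 The main theorem

**Theorem 3.** *Take either output family, any $a>0$, any $\alpha\ge\alpha_0$ and any $\delta>0$. There is $\kappa>0$ such that w.h.p. the likelihood has at least $e^{\kappa d}$ strict local maxima in the interior of $\mathcal D$, each with $\mathcal L\le\min\mathcal L+\delta N$. It has at most $2^N$ local maxima there in total.*

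*Remark 3.1.* The theorem concerns typical data sets. This is stronger than a lower bound on the expected count, which rare data sets can dominate.

*Remark 3.2.* By Lemma 2, $\hat{\mathcal I}_2$ is uniformly positive definite on the same ball. For ReLU, its positivity therefore does not certify uniqueness.

### 3.2 Shifted kinks

We count by perturbing the loss. Fix a large integer $k$, take independent uniform signs $\xi_i$, and define

$$b_i=k^{-2}\xi_i\,\mathbf 1\{-a\le c_i\le-a/2\},\qquad \mathcal L_k(u)=\sum_i\big(g(z_i)+c_i(z_i-b_i)_+\big).$$

Only concave kinks are moved. The optimizer profits from these random shifts.

**Lemma 4.** *For each $k$ there is $\gamma_k>0$ such that w.h.p. $\min\mathcal L_k\le\min\mathcal L-\gamma_kd$.*

A subexponential list of gate patterns, chosen without seeing $\xi$, cannot earn such a gain. It therefore suffices to realize the gain at an exact local minimum of the original loss.

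### 3.3 Free directions

A concave kink creates two basins when switching its gate moves the optimizer. If $d$ convex kinks pass through the optimizer, they can absorb the change and prevent this movement. When the noise is strong, convex kinks are plentiful enough that this is a real possibility. The next theorem removes the obstruction.

**Theorem 5.** *For every sufficiently large $k$, w.h.p. there is $u\in\mathcal D$ with*

$$\mathcal L_k(u)\le\min\mathcal L_k+o(d),\qquad \#\{i:c_i>0,\ |z_i|\le1/k\}\le\Big(1-\frac1{2k}\Big)d .$$

The free fraction, of order $1/k$, dominates the shifts, of size $1/k^2$. A descent argument then gives the following.

**Lemma 6.** *For every sufficiently large $k$, w.h.p. $\mathcal L$ has a local minimum $u$ in the interior of $\mathcal D$ with*

$$\mathcal L(u)+\sum_i|c_i|\,b_i\,\mathbf 1\{z_i>0\}\le\min\mathcal L_k+o(d).$$

## 4 Effect of the Kinks Across Scales

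This section gives the tools for Theorem 5. We sample near-optimal points from a Gibbs measure and describe their pre-activations by a scalar diffusion.

Let $f_i$ be the $i$th summand of $\mathcal L_k$, as a function of $z_i$, convolved with a smooth probability density supported in $[-1/k,1/k]$. We drop the index for a generic sample. Given $\rho$ and $Q>0$ with $(\rho-1)^2+Q\le r^2$, and a finite measure $\nu$ on $[0,Q]$, put

$$m(s)=\nu((s,\infty)),\qquad\chi(t)=\int_0^tm(s)\,ds .$$

For finitely supported $\nu$, define $\varphi$ and $Z$ by

$$\partial_s\varphi=\tfrac12\varphi''-\tfrac12m(s)(\varphi')^2,\qquad\varphi(0,\cdot)=f,$$

$$Z_s=\rho z^*+W_Q-W_s-\int_s^Qm(\tau)\varphi'(\tau,Z_\tau)\,d\tau. \tag{1}$$

The equation for $\varphi$ is solved by the Cole–Hopf formula on each interval where $m$ is constant. The Brownian motion $W$ is independent of the sample, and time runs from $Q$ down to $0$. Under $\mathbb E_t$, two copies $Z^1,Z^2$ coincide down to time $t$ and then use independent noises. We write $\Delta=Z^1_0-Z^2_0$.

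Let $\Sigma=\{\rho u^*+w:\ w\perp u^*,\ \|w\|^2=Qd\}$. For points of $\Sigma$, write $t_{ll'}=\|u^l-u^{l'}\|^2/(2d)$.

**Lemma 7.** *Fix $\beta>0$. There is a Gaussian field $P_d$ on $\Sigma$, independent of the data and with $\sup|P_d|=o(d)$ w.h.p., that has the following property. Let $\langle\cdot\rangle$ average over independent points $u^1,u^2,\dots$ with density proportional to $\exp(-\beta\sum_if_i(z_i)+P_d)$ on $\Sigma$. Every sequence of dimensions has a subsequence along which the law of $t_{12}$ converges to some $\zeta$ on $[0,Q]$, and:*

1. *If $I$ is an open interval with $\zeta(I)>0$, then for each $n$ the probability that $t_{ll'}\in I$ for all $l<l'\le n$ stays bounded away from zero.*
2. *Let $\psi$ be a continuous function of finitely many $t_{ll'}$. Let $H$ have polynomial growth and be continuous in its last two arguments. Then*
$$\lim_d\mathbb E\Big\langle\frac\psi N\sum_iH(y_i,b_i,z_i^*,z_i^1,z_i^2)\Big\rangle=\lim_{\zeta'\to\zeta}\mathbb E'\big[\psi\;\mathbb E_{t_{12}}H(y,b,z^*,Z_0^1,Z_0^2)\big].$$
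*Here $\zeta'$ is finitely supported, $\nu=\beta\zeta'$, and $\mathbb E'$ averages over the distances in the Ruelle cascade with $t_{12}\sim\zeta'$.*

The quantity $\varphi''(s,Z_s)$ is the observed information of one sample at resolution $s$. Its second moment controls the argument. Define

$$V(t)=\int_0^t\mathbb E[\varphi''(s,Z_s)^2;\,c<0]\,ds,\qquad U(t)=V(t)+t,\qquad\omega(t)=\chi(t)+\sqrt t .$$

Let $\Gamma(z,z')=\frac12(z-b)_++\frac12(z'-b)_+-(\frac{z+z'}2-b)_+$ be the midpoint defect of a kink.

**Lemma 8.** *Suppose that $\mathbb E(Z_0-z^*)^2\le6r^2$ and $k$ is large. With $C$ depending only on the output family and $a$, we have $\chi(Q)\le Cr$, $\ \mathbb E\varphi'(s,Z_s)^2\le C$, and*

$$\int U\,d\nu\le C, \tag{2}$$

$$\mathbb E_t\big[|c|\,\Gamma(Z_0^1,Z_0^2);\,c<0\big]\le C\Big(k^{-1}+\sqrt{t\,\omega(t)U(t)}+\omega(t)U(t)\Big). \tag{3}$$

Two near-optimal points can be far apart only if concave kinks cancel the convexity between them. By (3), this consumes part of the budget (2), which all scales share. If $\chi$ vanishes at small scales, the budget prevents kinks from accumulating at a near-optimal point. If it does not vanish, we use the next two lemmas.

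**Lemma 9.** *Take diffusions as in Lemma 8 with $k\to\infty$, and times $t\to0$ with $\chi(t)\ge\chi_*>0$. Let $R=\{c>0,\ |Z_0^1|\le4/k\}$. For some $\gamma>0$ depending only on $\chi_*$ and the model,*

$$\mathbb E_t[\Delta^2;R]=o(t),\qquad \frac{\mathbb E_t[\Delta^2;c>0]}{2t}+\mathbb P(R)\le\mathbb P(c>0)-\gamma+o(1).$$

Thus the samples on a kink barely move, while some other samples move less than they would along a generic direction. The next lemma shows that this is impossible if almost $d$ samples are on a kink. We write $X_S$ for the rows of $X$ indexed by $S$.

**Lemma 10.** *For every $\varepsilon>0$ there are $\lambda,\Lambda>0$ and $n\in\mathbb N$ such that the following holds w.h.p. For all disjoint $S,T\subset[N]$ with $|S|\ge(1-\lambda)d$, and all orthonormal $e_1,\dots,e_n\perp u^*$,*

$$\frac1n\sum_{l=1}^n\big(\|X_Te_l\|^2+\Lambda\|X_Se_l\|^2\big)\ge\frac{|T|}d-\varepsilon .$$

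## 5 Related Work

The variance of FIM estimators for neural networks is studied in [1–3]. Theorem 3 concerns the non-smooth case excluded from the analysis of $\hat{\mathcal I}_2$ in [1].

For smooth losses, Mei, Bai and Montanari [4] matched the empirical and population landscapes when $N\gtrsim d\log d$. The Kac–Rice method gives expected counts when $N\asymp d$ [6, 7]. Using it, Montanari and Saeed [5] gave conditions under which the exponential growth rate of the number of minima vanishes above a constant ratio $N/d$. Theorem 3 shows that ReLU has no such threshold at any noise level.

A single neuron can have exponentially many minima on specially constructed data [8]. Networks with several ReLU units can have spurious population minima [9], although overparameterization helps [10]. A noiseless ReLU with Gaussian inputs is learned by gradient descent [11]. Feder [12] showed that the corners of segmented regression do not spoil first-order asymptotics. Wang, Díaz and Jiang [13] found spurious minima of a non-smooth empirical objective near its population saddles. Our minima instead surround a non-degenerate population optimum.

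Section 4 relies on ultrametricity and Ruelle cascades [14–17], and on the control form of the Parisi equation [18]. In the language of jamming, Theorem 5 produces a hypostatic state. The opposite, isostatic behavior is predicted for the spherical perceptron with hinge loss [19]. The use of a stability budget is inspired by marginal stability arguments [20]. Testing many orthogonal replicas follows Subag [21], and Lemma 10 is related to a constraint on Gaussian projections in Montanari and Zhou [22].

## 6 Conclusion

The curvature hidden in the kinks averages to zero, but its fluctuations create exponentially many likelihood maxima. This holds for regression and classification, at every noise level and every sufficiently large fixed ratio $N/d$.

The proof uses compactness, so it gives no numerical value for $\kappa$ and no uniformity as $\alpha\to\infty$. It treats one ReLU unit with Gaussian inputs and does not cover interacting hidden units. It also does not imply that learning is hard, since all the maxima counted are close to the truth and nearly optimal.

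## Appendix A. List of Symbols

| Symbol | Meaning | Defined |
|---|---|---|
| $\mathcal L$, $K$ | Loss and its convex part | Section 2 |
| $c_i$, $z_i$ | Kink strength and pre-activation | Section 2 |
| $b_i$, $\mathcal L_k$ | Kink shift and shifted loss | Section 3.2 |
| $\nu$, $m$, $\chi$ | Scaled distance law, its tail, and the integrated tail | Section 4 |
| $\varphi$, $Z$ | Effective loss and diffusion | Eq. (1) |

Below, $C$ and $\gamma$ are positive constants that may change between lines. They do not depend on $d$ or $k$. We write $v_i^\perp$ for the component of $v_i$ orthogonal to $u^*$. These components are Gaussian and independent of all $(z_i^*,y_i,\xi_i)$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Put $z=\theta^{*\top}x$ and $w=e^\top x$, which are independent. One summand equals

$$\frac w\tau\Big[\big(F'((z+\tau w)_+)-y\big)\mathbf 1\{z+\tau w>0\}-\big(F'(z_+)-y\big)\mathbf 1\{z>0\}\Big].$$

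Its mean given $x$ is bounded by $w^2$ and tends to $w^2F''(z)\mathbf 1\{z>0\}$. If the indicators agree, the summand itself is bounded by $w^2$. Otherwise it equals $\pm w(F'(z_+)-y)/\tau+O(w^2)$. Given $w$, this case has probability asymptotic to, and at most, $\tau|w|/(a\sqrt{2\pi})$. Dominated convergence and $\mathbb E|w|^3=2\sqrt{2/\pi}$ give both limits. ∎

### B.2 Proof of Lemma 2

Part 1 follows from standard Gaussian tail bounds.

For part 2, consider the sets $\{x:x^\top u/\sqrt d\in[1/2,3],\ |x^\top e|\ge\gamma\}$ with $u\in\mathcal D$ and $\|e\|=1$. For small $\gamma$, their probabilities are bounded below. They form a class of VC dimension $O(d)$, so for large $\alpha$ their empirical frequencies are uniformly bounded below. Since $g''$ is bounded below on $[1/2,3]$, both claims follow.

For part 3, the population excess loss is an averaged Kullback–Leibler divergence. It is a continuous function of $\|u\|^2/d$ and $u^\top u^*/d$ that vanishes only at $u^*$. Hence it is bounded below on the shell in question. By part 1, $\mathcal L/N$ is Lipschitz in $u/\sqrt d$, with a constant independent of $\alpha$. Bernstein's inequality on a net of size $e^{O(d)}$ finishes the proof for large $\alpha$. ∎

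### B.3 A concentration bound

Fix a smooth $B:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Define

$$\Pi_k(u)=\Big(\sum_{c_i>0}B(kz_i)-(1-1/k)d\Big)_+ .$$

**Lemma B.1.** *For fixed $k$, the minima of $\mathcal L$, $\mathcal L_k$ and $\mathcal L_k+\Pi_k$ over any deterministic compact subset of $\mathcal D$ have variance $O(d^{1.1})$. For fixed $\beta$, so does $\log\int_\Sigma\exp(-\beta\sum_if_i+P)$, for any independent Gaussian field $P$ of variance $O(d^{0.8})$.*

*Proof.* As a function of the standard Gaussian entries of $(\sqrt d\,v_i^\perp)_i$, each quantity has squared gradient $O(\sup_u\sum_i(1+c_i^2+z_i^2))$. This has mean $O(d)$.

Resampling $(z_i^*,y_i,\xi_i)$ changes the objective at $u$ by at most $R_i(1+|z_i|)$, where $R_i$ has bounded moments of every order. For a one-sided bound, evaluate this at the old minimizer, or average it under the old Gibbs measure and use Jensen's inequality. The squares sum to at most $\max_iR_i^2\cdot\sup_u\sum_i(1+|z_i|)^2$, which has mean $O(d^{1.1})$.

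Combine the Gaussian Poincaré and Efron–Stein inequalities. The field $P$ contributes $O(d^{0.8})$. ∎

### B.4 Proof of Theorem 3

For a gate pattern $\sigma\in\{0,1\}^{\{i:c_i<0\}}$, let

$$K_\sigma(u)=K(u)+\sum_{c_i<0}c_i\sigma_iz_i .$$

Then $\mathcal L=\min_\sigma K_\sigma$, and each $K_\sigma$ is strongly convex on $\mathcal D$. A local minimum of $\mathcal L$ minimizes every $K_\sigma$ that attains the minimum at that point. Hence it is strict, and there are at most $2^N$ of them.

Choose $k$ large enough for Lemma 6, with $2a/k^2<\delta$. Let $\mathcal M$ be the set of interior local minima with $\mathcal L\le\min\mathcal L+\delta N$. This set does not depend on $\xi$. Since $|\mathcal L_k-\mathcal L|\le aN/k^2$, the point from Lemma 6 belongs to $\mathcal M$. By Lemma 4, it satisfies

$$\sum_i|c_i|b_i\mathbf 1\{z_i>0\}\le-\gamma_kd/2 .$$

For a fixed point, Hoeffding's inequality bounds the probability of this event over $\xi$ by $e^{-2\kappa d}$, for some $\kappa>0$. A union bound gives $\mathbb P(|\mathcal M|\le e^{\kappa d})\le o(1)+e^{-\kappa d}$. ∎

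### B.5 Proof of Lemma 4

Switch on the shifts one at a time. Consider step $i$ with $c_i\in J:=[-a,-a/2]$. For $\sigma\in\{0,1\}$, let $G_\sigma$ be the current minimum when the $i$th loss is replaced by $g(z_i)+c_i\sigma z_i$. The step changes $\min(G_0,G_1)$ to $\min(G_0,G_1+|c_i|b_i)$. Its mean effect over $\xi_i$ is

$$-\tfrac12\big(|c_i|/k^2-|G_1-G_0|\big)_+ .$$

By Lemma B.1, it suffices to bound $\mathbb P(c_i\in J,\ |G_1-G_0|\le a/(4k^2))$ from below, uniformly in $d$ and $i\le N/2$.

On $[-2,2]\times\{y:c\in J\}$, the law of $(z_i^*,y_i)$ dominates $\gamma_0\,\mathrm{Leb}\otimes q$. Here $q$ is a probability measure and $\gamma_0>0$ depends only on the model. Draw $y_i$ from $q$, fix all randomness except $z_i^*$, and regard $G_0,G_1$ as continuous functions of $z_i^*\in[-2,2]$.

Suppose that $G_1-G_0$ has no zero. Then the sign of $z_i$ at a minimizer is constant. So every minimizer has $|z_i-z_i^*|\ge1$, either for all $z_i^*\in[1,2]$ or for all $z_i^*\in[-2,-1]$. Under the original law, sample $i$ is exchangeable with at least $N/2$ unshifted samples, and $\sum_j(z_j-z_j^*)^2\le\|X\|^2r^2d$. The probability that there is no zero is therefore at most $11r^2/\gamma_0\le1/4$.

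Let $\hat u$ minimize the loss of the other samples. By independence, $|v_i^{\perp\top}\hat u|\le1$ with probability at least $3/4$. Comparison with $\hat u$ then gives $g(z_i)+c_i\sigma z_i\le C$ at a minimizer defining $G_\sigma$. This bounds $g'(z_i)$: the function $g$ is quadratic on $z>0$ for normal output, and $g'$ is bounded for Bernoulli output. Hence $G_0$ and $G_1$ are $C$-Lipschitz on $[-2,2]$.

With probability at least $1/2$, we therefore have $|G_1-G_0|\le a/(4k^2)$ on an interval of length $\gamma/k^2$. ∎

### B.6 Proof of Theorem 5

It suffices to prove that $\mathbb E[\min(\mathcal L_k+\Pi_k)-\min\mathcal L_k]=o(d)$ for all large $k$. Suppose this fails for infinitely many $k$. By Lemma B.1, for each such $k$ there are $\delta_k\in(0,1/k]$ and a sequence of dimensions along which, w.h.p.,

$$\mathcal L_k(u)\le\min\mathcal L_k+\delta_kd\quad\Longrightarrow\quad\sum_{c_i>0}B(kz_i)\ge(1-1/k)d. \tag{4}$$

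**Step 1: sampling near-optimal points.** W.h.p., $\mathcal L_k$ is $C\sqrt d$-Lipschitz on $\mathcal D$. Apply Lemma B.1 on finite nets of pairs $(\rho,Q)$ and pass to a subsequence. This gives a deterministic pair with $\min_\Sigma\mathcal L_k=\min\mathcal L_k+o(d)$ w.h.p. For large $k$, (4) forces $Q>0$, because only $O(N/k)$ of the numbers $\rho z_i^*$ lie within $2/k$ of zero.

A cap of radius $\eta\sqrt d$ in $\Sigma$ has relative volume at least $(\eta/C)^d$. Choose the smoothing narrow enough and $\beta=\beta_k$ large enough. Then the points sampled in Lemma 7 satisfy the left side of (4) with probability tending to one.

For two such points, compare the loss at their midpoint with $\min\mathcal L_k$. Strong convexity of $K$ gives

$$\frac\mu4t_{12}\le\frac1k+\frac1d\sum_{c_i<0}|c_i|\,\Gamma(z_i^1,z_i^2). \tag{5}$$

Let $\zeta_k$ be given by Lemma 7, and define $\nu_k=\beta_k\zeta_k$, $m_k$ and $\chi_k$ accordingly. For each $k$, we will transfer finitely many expectations to the diffusion, with error at most $1/k$, by taking a sufficiently close finitely supported approximation of $\zeta_k$. We keep the same notation for the approximation.

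Since $\|X(u-u^*)\|^2\le5\alpha r^2d$, the hypothesis of Lemma 8 holds for close approximations. Thus the concave functions $\chi_k$ are uniformly bounded. Along a subsequence, $\chi_k\to\chi$ locally uniformly on $(0,\infty)$, $\nu_k\to\nu$ vaguely there, and $m_k\to m$ almost everywhere. For some $\chi_0\ge0$,

$$\chi(t)=\chi_0+\int_{(0,t]}s\,\nu(ds)+t\,m(t). \tag{6}$$

We choose the approximations so that these limits are preserved.

**Step 2: the case $\chi_0=0$.** Put $\omega=\chi+\sqrt t$. Take continuous functions $0\le\psi_j\uparrow1$ on $(0,\infty)$, each vanishing near zero. Multiply (5) by $\beta_k\psi_j(t_{12})/\omega(t_{12})$ and transfer it to the diffusion, for $j\le k$. By (3) and the arithmetic–geometric mean inequality,

$$\int\frac{\psi_j\,t}{\omega}\,d\nu_k\le C\int\frac{\psi_j}{\omega}\Big(\frac1k+\omega_kU_k\Big)d\nu_k+\frac Ck .$$

The masses $\nu_k(\operatorname{supp}\psi_j)$ are bounded in $k$. Use (2), let $k\to\infty$, and then let $j\to\infty$. It follows that

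$$\vartheta(dt):=\frac t{\omega(t)}\,\nu(dt)$$

is a finite measure on $(0,\infty)$.

Choose $t_0>0$ with $\vartheta((0,t_0])\le1/4$. For $t\le t_0$, (6) gives $\chi(t)\le\omega(t)/4+tm(t)$, and hence $\omega(t)\le2tm(t)+2\sqrt t$. Therefore $\nu(dt)\le2(m(t)+t^{-1/2})\,\vartheta(dt)$. Integrate over $(t,t_0]$ and use that $m$ is nonincreasing:

$$m(t)\le2m(t_0)+4\int_{(t,t_0]}s^{-1/2}\,\vartheta(ds).$$

The function $t\mapsto s^{-1/2}\mathbf 1\{t<s\}$ has $L^2$ norm one. Minkowski's inequality thus yields $\int m^2\,dt<\infty$.

Fix $\tau>0$, and set $Z_\tau=Z_Q$ if $\tau>Q$. By Girsanov's theorem and Lemma 8, the relative entropy of $Z_\tau$ with respect to its driftless version is at most $C\int_\tau^\infty m_k^2$. The limit of this bound as $k\to\infty$ is bounded uniformly in $\tau$. The driftless version has a bounded density, so the entropy inequality gives, for small $\eta$,

$$\limsup_k\mathbb P(|Z_\tau|\le2\eta)\le C/\log(1/\eta).$$

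Also, $\mathbb E|Z_0-Z_\tau|\le\sqrt\tau+C\chi_k(\tau)$. Let $k\to\infty$, then $\tau\to0$, then $\eta\to0$. We obtain $\mathbb P(|Z_0|\le2/k)\to0$. But (4) and Lemma 7 give $\liminf_k\mathbb P(|Z_0|\le2/k)\ge1/\alpha$, a contradiction.

**Step 3: the case $\chi_0>0$.** By (6), $tm(t)\to0$ as $t\to0$. We can therefore choose $\tau_k\to0$ slowly enough that $\int_{(0,\tau_k]}s\,\nu_k(ds)\ge\chi_0/2$. Before approximating $\zeta_k$, let $t_k$ be the largest point of its support in $[0,\tau_k]$. Then $t_k>0$ and $\chi_k(t_k)\ge\chi_0/2$. Put $I_k=((1-1/k)t_k,(1+1/k)t_k)$.

Let $\gamma$ come from Lemma 9 with $\chi_*=\chi_0/3$. Let $\lambda,\Lambda,n$ come from Lemma 10 with $\varepsilon=\alpha\gamma/2$.

Sample $2n$ points. Weight them by a continuous $\psi\ge0$ that is positive exactly when all their $t_{ll'}$ lie in $I_k$. By Lemma 7, $\mathbb E\langle\psi\rangle$ has a positive limit as $d\to\infty$. When $\psi>0$, the vectors

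$$e_l=(u^{2l}-u^{2l-1})/\sqrt{2t_kd}$$

are orthogonal to $u^*$, and their Gram matrix is $I_n+O(1/k)$.

Let $S=\{i:c_i>0,\ |z_i^1|\le2/k\}$, and let $T$ consist of the other convex samples. By (4), $|S|\ge(1-\lambda)d$ for large $k$. Orthonormalizing the $e_l$ and applying Lemma 10 gives

$$\frac1n\sum_l\big(\|X_{S\cup T}e_l\|^2+\Lambda\|X_Se_l\|^2\big)+\frac{|S|}d\ge\frac{|S\cup T|}d-\varepsilon-O(1/k).$$

For convex samples, bound $\mathbf 1\{i\in S\}$ by $B(kz_i^1/2)$. In the term containing $\Lambda$, also use

$$(z_i^{2l}-z_i^{2l-1})^2\le2(z_i^{2l}-z_i^1)^2+2(z_i^{2l-1}-z_i^1)^2 .$$

Each term now involves at most two sampled points. Take the normalized $\psi$-weighted expectation and apply Lemma 7. Lemma 9 holds uniformly over $t\in I_k$, since it holds along every sequence of such times. As $k\to\infty$, we obtain

$$\alpha\big(\mathbb P(c>0)-\gamma\big)\ge\alpha\,\mathbb P(c>0)-\varepsilon ,$$

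which contradicts the choice of $\varepsilon$. ∎

### B.7 Proof of Lemma 6

Let $u_0$ be given by Theorem 5, and let $S_0$ be the set of convex samples counted there.

**Distances to spans.** For some $\eta_k>0$, w.h.p. all but $O_k(1)$ concave samples $i$ satisfy

$$\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j\in S_0\cup S'\}\big)^2\ge\frac1{8k} \tag{7}$$

simultaneously for all sets $S'$ of at most $\eta_kd$ convex samples.

To prove this, project orthogonally to $u^*$, which only decreases distances. Fix $S_0$ and condition on the labels and the convex rows. For small $\eta_k$, each span has codimension at least $d/(3k)$. A chi-square bound and a union bound over $S'$ show that a given $i$ fails with probability at most $e^{-\gamma d/k}$. Failures are conditionally independent. Hence the probability that some $S_0$ has $j$ failures is at most $2^NN^je^{-\gamma jd/k}$, which tends to zero for a large constant $j$.

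Call the concave samples satisfying (7) *regular*, and the others *exceptional*.

**Descent.** Let $u_\sigma$ minimize $K_\sigma$ on $\mathcal D$, and put

$$\Phi(\sigma)=K_\sigma(u_\sigma),\qquad\Phi_k(\sigma)=\Phi(\sigma)+\sum_{c_i<0}|c_i|b_i\sigma_i .$$

Then $\min_\sigma\Phi_k=\min\mathcal L_k$. Start from $\sigma_i^0=\mathbf 1\{v_i^\top u_0>b_i\}$. We have $\Phi_k(\sigma^0)\le\min\mathcal L_k+o(d)$, and strong convexity gives $\|u_{\sigma^0}-u_0\|=o(\sqrt d)$. Repeat either of the following moves while one is available.

- Flip a regular gate with $(2\sigma_i-1)\,v_i^\top u_\sigma\le0$.
- Change the exceptional gates in a way that strictly lowers $\Phi$.

We claim that, for some $\gamma_*>0$ independent of $k$, every pattern visited satisfies

$$\Phi(\sigma)\le\Phi(\sigma^0)-\frac{\gamma_*}kA(\sigma),\qquad A(\sigma)=\sum_{i\text{ regular},\ \sigma_i\ne\sigma_i^0}c_i^2. \tag{8}$$

Assume (8) for the current pattern. Since $|c_ib_i|\le2c_i^2/(ak^2)$, for large $k$ we get

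$$\Phi_k(\sigma)\le\Phi_k(\sigma^0)-\frac{\gamma_*}{2k}A(\sigma)+O_k(1). \tag{9}$$

Thus $A(\sigma)=o(d)$, uniformly along the descent. Strong convexity and Lemma 2 give $\|u_\sigma-u_0\|=o(\sqrt d)$. The same holds for the pattern $\sigma'$ obtained by flipping one more gate $i$. Both minimizers are interior by Lemma 2(3).

Subtract their stationarity conditions. A convex kink contributes only if its pre-activation vanishes at one of the two points or changes sign between them. Outside $S_0$, this requires a movement of at least $1/k$ from $u_0$, which occurs for only $o(d)$ samples. The smooth part has a Lipschitz gradient. For regular $i$, (7) therefore gives

$$|c_i|/\sqrt{8k}\le C\|u_{\sigma'}-u_\sigma\| .$$

For a move of the first kind, $K_{\sigma'}(u_\sigma)\le K_\sigma(u_\sigma)$. Hence

$$\Phi(\sigma')\le\Phi(\sigma)-\tfrac\mu2\|u_{\sigma'}-u_\sigma\|^2\le\Phi(\sigma)-\gamma_*c_i^2/k .$$

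Moves of the second kind clearly preserve (8). This proves the claim.

Each move lowers $\Phi$, so the descent stops. At the final pattern, each regular gate agrees with the strict sign of its pre-activation. Near $u_\sigma$, the loss is therefore a minimum of functions $K_{\sigma'}$ that differ only in exceptional gates. Each of these is at least $\Phi(\sigma)$. So $u_\sigma$ is a local minimum of $\mathcal L$, with value $\Phi(\sigma)$. Its actual gates differ from $\sigma$ in $O_k(1)$ places, and (9) gives the stated inequality. ∎

### B.8 Proof of Lemma 7

Remove the last sample, and let $P_d$ be the mixed $p$-spin perturbation of [15, Section 3.2] with amplitude $d^{0.4}$. See [17] for its use on spheres. Its supremum is $O(d^{0.9})$ w.h.p. By Lemma B.1, the log-partition function fluctuates by $o(d^{0.8})$. We use three published facts.

**(F1)** Under this fluctuation bound, the coefficients of $P_d$ can be chosen so that every limit of the array $(t_{ll'})$ satisfies the Ghirlanda–Guerra identities [15, Section 3.2]. That is, given the distances among the first $n$ points, $t_{1,n+1}$ has law $(\zeta+\sum_{l=2}^n\delta_{t_{1l}})/n$.

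**(F2)** Such an array is ultrametric [14] and has nonnegative overlaps, so $t_{12}\le Q$. It is the limit in law of the arrays of Ruelle cascades, for any finitely supported $\zeta'\to\zeta$ [15, Chapter 2].

**(F3)** Attach independent Gaussian increments to the edges of a cascade, and reweight its leaves by $e^{-\beta f}$. The law of the sampled tree is unchanged. Given the tree, the increments follow the branching Markov chain whose Gaussian transition from $(s,x)$ to the next level $(s',x')$ is tilted by $\exp(-m[\varphi(s',x')-\varphi(s,x)])$ [16; 15, Chapters 2 and 4].

By the Cole–Hopf formula and Girsanov's theorem, the transitions in (F3) are those of (1).

Restore the last sample. Given its $(z^*,y,b)$, its pre-activations are Gaussian, with mean $\rho z^*$ and covariances $Q-t_{ll'}$. By exchangeability, the expectation in part 2 equals

$$\mathbb E\,\frac{\big\langle\psi H\prod_{l\le n}e^{-\beta f(z^l)}\big\rangle_-}{\langle e^{-\beta f(z)}\rangle_-^{\,n}},$$

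where $\langle\cdot\rangle_-$ omits that sample and $n$ is the number of points involved.

For bounded $H$, this is a continuous functional of the law of the array. Indeed, the ratio is bounded, and the denominator is bounded below in probability by Jensen's inequality. After truncation, approximate its reciprocal by a polynomial. This leaves expectations of continuous functions of finitely many distances.

Moreover, the reweighted mass of $\{|z|>M\}$ is at most

$$\min\big(1,\ e^{\beta\langle f-\inf f\rangle_-}\langle\mathbf 1\{|z|>M\}\rangle_-\big).$$

The variable $\langle f-\inf f\rangle_-$ has an exponential moment, so the expectation of this bound has a Gaussian tail in $M$. This gives uniform integrability and extends the continuity to $H$ of polynomial growth. Part 2 now follows from (F2) and (F3). Taking $H=1$ shows that restoring the sample does not change the limiting array.

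For part 1, write $I=(s_-,s_+)$ and suppose that the first $n$ points have all distances in $I$. By (F1), the conditional probability that $t_{1,n+1}<s_+$ and $t_{l,n+1}>s_-$ for all $l\le n$ is at least

$$\frac{\zeta([0,s_+))+n-1}n-\zeta([0,s_-])\ge\zeta(I).$$

Ultrametricity then places all the new distances in $I$. Induction and the portmanteau theorem finish the proof. ∎

### B.9 Proof of Lemma 8

The Cole–Hopf formula shows that $\varphi'$ grows at most linearly and that higher derivatives grow at most polynomially. Put $M_s=Z_s-\chi(s)\varphi'(s,Z_s)$. In the direction of decreasing $s$, Itô's formula gives

$$d\varphi'=\varphi''\,dW,\qquad dM=(1-\chi\varphi'')\,dW,\qquad d\varphi''=m(\varphi'')^2\,|ds|+\varphi'''\,dW. \tag{10}$$

We use two properties of the model, both immediate from the joint density $p(z^*,y)$. First, $\partial_z\log p$ is square integrable. Second, if $\bar p(y)$ is the supremum of the density of $z^*$ given $y$, then $\mathbb E[\bar p(y)(1+|c|)]<\infty$.

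**Size of the drift.** By (10),

$$\mathbb E[Z_0\mid z^*,y,b]=\rho z^*-\chi(Q)\,\mathbb E[f'(Z_0)\mid z^*,y,b].$$

The hypothesis makes $\mathbb E|f'(Z_0)-f'(z^*)|$ arbitrarily small when $r$ is small and $k$ is large, because $z^*$ has a bounded density. On the other hand, $\mathbb E|f'(z^*)|$ is bounded below. Taking $L^1$ norms gives $\chi(Q)\le Cr$.

Since $f'\ge-|c|$, (10) gives $\varphi'\ge-|c|$. Starting from $Z_s=x$, we thus have $Z_0\le x+W_s-W_0+\chi(s)|c|$. Together with $f'(z)\le C(1+|c|+z_+)$, this yields $|\varphi'(s,x)|\le C(1+|c|+|x|)$. Gronwall's inequality gives

$$\sup_{s\le t}|Z_s-Z_t|\le C\Big(\sup_{s\le t}|W_s-W_t|+\chi(t)(1+|c|+|Z_t|)\Big). \tag{11}$$

In particular, $\mathbb E\varphi'(s,Z_s)^2\le C$.

**Proof of (2).** For concave samples, $f''\le C$. By Fubini's theorem and (10),

$$\int V\,d\nu=\int_0^Qm\,\mathbb E[(\varphi'')^2;c<0]\,ds=\mathbb E\big[f''(Z_0)-\varphi''(Q,\rho z^*);\,c<0\big].$$

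Integration by parts in $z^*$ and the Cauchy–Schwarz inequality bound the second term by a constant. Finally, $\int t\,d\nu=\chi(Q)$.

**Proof of (3).** Work on $\{c<0\}$. In a Cole–Hopf step, the new second derivative is a tilted mean of the old one minus $m$ times a variance. Hence $\varphi''\le C$, and

$$\frac{\partial Z_t}{\partial z^*}=\rho\exp\Big(-\int_t^Qm\,\varphi''\,ds\Big)\ge\gamma . \tag{12}$$

So $Z_t$ has density at most $C\bar p(y)$ given $(y,b)$.

Let $\mathcal F$ be the event that $c<0$ and that $Z_0^1,Z_0^2$ lie on opposite sides of $[b-1/k,b+1/k]$. Then $\Gamma\le1/k+|\Delta|\mathbf 1_{\mathcal F}$. On $\mathcal F$, we have $|c|\le|f'(Z_0^1)-f'(Z_0^2)|+C|\Delta|$. By (10),

$$\mathbb E_t[c^2;\mathcal F]\le CU(t).$$

Let $W^*$ be the larger of the two noise suprema in (11). Since $\chi(Q)$ is small, (11) shows that on $\mathcal F$,

$$|Z_t-b|\le C\big(W^*+\chi(t)(1+|c|)\big).$$

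The variable $W^*$ is independent of $(Z_t,y,b)$, so the density bound gives $\mathbb E_t[(W^*)^2;\mathcal F]\le Ct\omega(t)$. By (10), $\Delta$ is the difference of the two noises minus the difference of two integrals $\int\chi\varphi''\,dW$. Therefore

$$\mathbb E_t[\Delta^2;\mathcal F]\le C\big(t\omega(t)+\chi(t)^2V(t)\big).$$

The Cauchy–Schwarz inequality proves (3). ∎

### B.10 Proof of Lemma 9

Work on $\{c>0\}$. Then $f$ is convex, and so is $\varphi(s,\cdot)$ by Prékopa's theorem. The flow derivative $J_s=\partial Z_0/\partial Z_s=\exp(-\int_0^sm\varphi'')$ lies in $[0,1]$. Differentiating the conditional expectations given by (10), we find

$$D_s:=1-\chi(s)\varphi''(s,Z_s)=\mathbb E[J_s\mid Z_s,y],\qquad\varphi''(s,Z_s)=\mathbb E[f''(Z_0)J_s\mid Z_s,y]. \tag{13}$$

Thus $0\le D_s\le1$ and $\varphi''\le1/\chi$. The formula in (12) now gives $\partial Z_s/\partial z^*\ge\rho\chi(s)/\chi(Q)$.

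Fix $q\in(0,1]$ and put $s=qt$. Concavity gives $\chi(s)\ge q\chi_*$. Hence the conditional density of $Z_s$ is at most $C\bar p(y)/(q\chi_*)$.

Completing the square in Itô's formula shows that

$$\varphi(s,x)=\min_w\ \mathbb E\Big[f\Big(x+W_s-W_0+\int_0^smw\Big)+\frac12\int_0^smw^2\Big],$$

where $w$ ranges over adapted controls. Constant controls give an upper bound, and $(\int mw)^2\le\chi(s)\int mw^2$ gives a lower bound. Since $s\to0$, it follows that $\varphi(s,x)$ differs by $o(1)$, locally uniformly, from

$$\min_z\Big\{g(z)+cz_++\frac{(z-x)^2}{2\chi(s)}\Big\}.$$

Let $p_s(x)$ be the minimizer. It vanishes exactly on $[0,\chi(s)c]$, and its slope is bounded below outside that interval. By convexity, the derivatives also converge:

$$x-\chi(s)\varphi'(s,x)-p_s(x)\to0\quad\text{locally uniformly}. \tag{14}$$

By (10), $\mathbb E[(Z_0-M_s)^2;c>0]\le s$. Since $Z_s$ is tight, $Z_0-p_s(Z_s)\to0$ in probability.

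Let $E_s=\{c>0,\ 0\le Z_s\le\chi(s)c\}$. The last convergence and the density bounds imply

$$\mathbb P(E_s\triangle E_t)\to0,\qquad\mathbb P(R\setminus E_t)\to0 .$$

By (14), the integral of $1-\chi\varphi''$ over $[0,\chi(s)c]$ tends to zero. Hence $\mathbb E[D_s;E_s]\to0$. Dominated convergence in $q$ gives

$$\mathbb E_t[\Delta^2;E_t]=2\int_0^t\mathbb E[D_s^2;E_t]\,ds=o(t).$$

Since $\mathbb E_t[\Delta^4;c>0]\le Ct^2$, the first claim follows.

For the second claim, take $q\ge1/2$ and let $A_s=\{c>0,\ p_s(Z_s)\in[3/4,5/2]\}$. This event is disjoint from $E_s$. Its probability is bounded below, because $\mathbb E(Z_0-z^*)^2\le6r^2$ and $r$ is small. On $A_s$, apart from probability $o(1)$, we have $Z_0\in[1/2,3]$, where $f''\ge\gamma$. By (13),

$$\mathbb E[1-D_s;A_s]\ge\gamma\chi(s)\,\mathbb E[D_s;A_s]-o(1).$$

The two expectations sum to $\mathbb P(A_s)$. So $\mathbb E[1-D_s;A_s]\ge\gamma'-o(1)$, with $\gamma'>0$ depending only on $\chi_*$ and the model. Using $D_s^2\le D_s$, we obtain

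$$\mathbb E[D_s^2;c>0]\le\mathbb P(c>0)-\mathbb P(R)-\gamma'\mathbf 1\{q\ge1/2\}+o(1).$$

Integrating over $q\in(0,1]$ proves the second claim. ∎

### B.11 Proof of Lemma 10

Regard $X$ as a Gaussian matrix on the orthogonal complement of $u^*$. We may assume $\|X\|^2\le5\alpha$.

Fix $T$ and a subspace $E$ of dimension at most $\eta d$. For a fixed orthonormal $j$-frame, $d\sum_l\|X_Te_l\|^2$ is chi-square with $j|T|$ degrees of freedom. The probability that the average of $\|X_Te_l\|^2$ is below $|T|/d-\varepsilon/4$ is at most $e^{-2\gamma jd}$, where $\gamma=\gamma(\varepsilon,\alpha)$. The $j$-frames in $E$ have a net of Frobenius radius $\varepsilon\sqrt j/C$ and size $(C/\varepsilon)^{\eta dj}$. For small $\eta$, outside probability $e^{-\gamma jd}$, every $j$-frame in $E$ therefore has average at least $|T|/d-\varepsilon/2$.

Let $E_S$ be spanned by the eigenvectors of $X_S^\top X_S$ with eigenvalue at most $\tau$. Choose $\lambda$ and $\tau$ small. Then $\dim E_S\le\eta d$ outside probability $e^{-\gamma d^2}$, for each $S$ with $|S|\ge(1-\lambda)d$. Indeed, by monotonicity it suffices to consider $|S|=\lceil(1-\lambda)d\rceil$. The Marchenko–Pastur law bounds the mean of a Lipschitz majorant of the count of small singular values. By the Hoffman–Wielandt inequality, this statistic is $O(1)$-Lipschitz in the standard Gaussian entries, so Gaussian concentration applies.

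The space $E_S$ is independent of $X_T$. Choose the constant $j$ large enough for a union bound over the $3^N$ pairs $(S,T)$. Then each $E_S$ has a subspace $E'$ of codimension less than $j$ on which $\|X_Te\|^2\ge(|T|/d-\varepsilon/2)\|e\|^2$.

If $\frac\Lambda n\sum_l\|X_Se_l\|^2\ge2\alpha$, the claim is immediate. Otherwise,

$$\frac1n\sum_l\operatorname{dist}(e_l,E')^2\le\frac{2\alpha}{\Lambda\tau}+\frac jn .$$

Take $\Lambda$ and $n$ large and use the bound on $\|X\|$. ∎
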